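\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rvt}{\mathbf{t}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\clip}{\operatorname{clip}}

\title{A Short Error Analysis of Discrete Flow with Generator Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete flow models generate data on a finite state space by running a Markov chain with learned transition rates. For ReLU networks trained by generator matching, \citet{wan} proved two total variation bounds: a slow rate when the oracle transition rate is H\"older smooth, and a fast rate when it is also bounded from below. We give one short, self-contained proof of both. A single exponential moment controls the stochastic error, even where the oracle rate vanishes. An explicit network controls the approximation error, because at each state the oracle rate is a ratio of two polynomials in time. The proof needs no stochastic calculus, symmetrization, approximation theorem or pseudo-dimension bound. It uses neither of the two assumptions, and it yields a stronger bound, of order $(n\tau)^{-1/2}\log^2n+\tau$ on a fixed state space, where $n$ is the sample size and $\tau$ is the early stopping parameter.
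\end{abstract}

\section{Introduction}

A discrete flow model \citep{campbell,gat} moves a simple source distribution to a data distribution along a continuous-time Markov chain (CTMC). In generator matching \citep{holderrieth}, the rates of the chain are learned by regressing known conditional rates on the current time and state under a Bregman divergence.

Much of the theory of these models takes the accuracy of the learned rate as a hypothesis. \citet{wan} derived it from the training sample. Their main results, Theorems 5 and 7 of that paper, bound the expected total variation between the data distribution and the generated one. The proofs rest on a Girsanov theorem for CTMCs, two separate empirical process arguments, and three imported theorems on approximation and capacity. We prove both results for the same probability path, sampling model, loss and sampler. Beyond elementary probability, we use only the Kolmogorov equations, the variational formula for the KL divergence on a finite set, and Pinsker's inequality.

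Our contributions are the following.
\begin{enumerate}
\item We give an elementary proof that the empirical risk minimizer over a fully connected ReLU class has total variation error
\[
O\Big(\log^2n\,\sqrt{\D^3S^{\D+1}/(n\tau)}+\tau\D\Big)
\]
for every data distribution on sequences of length $\D$ over $S$ symbols (Theorem~\ref{thm:main}).
\item We show in a few lines that this implies both main theorems of \citet{wan}, including their dependence on $S$, $\D$ and $\tau$ (Corollary~\ref{cor:rates}). The smoothness assumption, the boundedness assumption and the logarithmic factors can all be dropped.
\end{enumerate}
The tools are classical, and parametric rates are known for related estimators. Section~\ref{sec:related} gives the credits. The complete proof is in Appendices \ref{app:lemmas}--\ref{app:rates}.

\medskip
\textsc{Notation.} The vocabulary is $\cS=\{1,\dots,S\}$ with $S\ge2$, and $x^d$ is the $d$-th coordinate of $x\in\cS^\D$. We write $\mathbf 1(\cdot)$ for an indicator, $\delta_y(x)=\mathbf 1(x=y)$ and $y_+=\max(y,0)$. A dot denotes a time derivative. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only, except in the quoted bounds \eqref{eq:slow} and \eqref{eq:fast}.

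\section{Theoretical Background on Discrete Flow-Based Models}

\subsection{Continuous-Time Markov Chains}

Consider a CTMC on $\cS^\D$ that jumps from $x$ to $z\neq x$ at a rate $u_t(z,x)$ continuous in $t$. Its marginals $q_t$ satisfy the Kolmogorov forward equation: for every function $\phi$ on $\cS^\D$,
\begin{equation}\label{eq:forward}
\sum_x\dot q_t(x)\phi(x)=\sum_xq_t(x)\sum_{z\ne x}u_t(z,x)\,[\phi(z)-\phi(x)].
\end{equation}
If $\psi_t(x)$ is the expectation of a fixed function of the terminal state, given state $x$ at time $t$, then $\psi_t$ satisfies the backward equation
\begin{equation}\label{eq:backward}
\dot\psi_t(x)=-\sum_{z\ne x}u_t(z,x)\,[\psi_t(z)-\psi_t(x)].
\end{equation}

\subsection{Discrete Flow-Based Models}

Let $p_1$ be any distribution on $\cS^\D$, and let the source $p_0=\prod_dp_0^d$ be any product distribution. This covers the uniform source and the masked source, with the mask counted as a symbol of $\cS$. As in the two theorems to be proved, the path is the mixture path with linear schedule. Given $X(1)=y\sim p_1$, each coordinate of $X(t)$ independently copies $y^d$ with probability $t$ and is otherwise drawn from $p_0^d$. Thus $X(t)$ has distribution
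\begin{equation}\label{eq:path}
p_t(x)=\sum_yp_1(y)\prod_{d=1}^\D p^d_{t|1}(x^d|y^d),\qquad p^d_{t|1}(x^d|y^d)=(1-t)p_0^d(x^d)+t\delta_{y^d}(x^d).
\end{equation}
The \emph{oracle rate} $u^0$ changes one coordinate at a time. It replaces $x^d$ by $s\ne x^d$ at rate
\[
u_t^{0,d}(s,x)=\frac{\mathbb P(X(1)^d=s\mid X(t)=x)}{1-t},
\]
which we set to zero if $p_t(x)=0$. By Bayes' formula, the corresponding flux is
\begin{equation}\label{eq:flux}
p_t(x)\,u_t^{0,d}(s,x)=\sum_yp_1(y)\,p_0^d(x^d)\,\delta_{y^d}(s)\prod_{e\ne d}p^e_{t|1}(x^e|y^e).
\end{equation}
The pair $(p_t,u^0)$ satisfies \eqref{eq:forward}. Indeed, in one coordinate the fluxes $p_0^d(r)\delta_{y^d}(s)$ from $r$ to $s$ give a net inflow $\delta_{y^d}(s)-p_0^d(s)=\dot p^d_{t|1}(s|y^d)$ at $s$. Now apply the product rule and average over $y$.

\medskip
\noindent{\bf Training via Bregman divergence.}
Fix $\tau\in(0,1/2)$. The data are $n$ independent copies $Z_i$ of $Z=(\rvt,X(\rvt),X(1))$, where $\rvt$ is uniform on $[0,1-\tau]$ and independent of $X(1)$. The Bregman divergence of $F(a)=a\log a$ is
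\[
D_F(a\|b)=a\log(a/b)-a+b,\qquad a\ge0,\ b>0,
\]
with $0\log0=0$. Let $\cG_n'$ be a class of positive functions of $(t,x)$. A candidate rate consists of one function $f^{d,s}\in\cG_n'$ for each pair $(d,s)$, giving the rate of replacing $x^d$ by $s$. The estimator $\hat u=(\hat f^{d,s})_{d,s}$ is any measurable minimizer of
\begin{equation}\label{eq:erm}
\frac1n\sum_{i=1}^n\sum_{d=1}^\D\sum_{s\ne X_i(\rvt_i)^d}D_F\Big(\frac{\mathbf 1(X_i(1)^d=s)}{1-\rvt_i}\,\Big\|\,f^{d,s}(\rvt_i,X_i(\rvt_i))\Big).
\end{equation}
This is the estimator defined by equations (5) and (7) of \citet{wan}.

\medskip
\noindent{\bf Sampling via uniformization.}
Let $\hat p_t$ be the marginal of the CTMC with rate $\hat u$ started from $p_0$. The networks below are bounded and Lipschitz in time, so uniformization \citep{chen} samples exactly from $\hat p_{1-\tau}$.

\section{Main Results}

We first reduce the distribution error to $\D S$ scalar regression problems. We then bound their stochastic and approximation errors, and finally deduce the two rates of \citet{wan}.

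\subsection{Additional Notations}

Put $M=1/\tau$. For a lower clipping level $m\in(0,M)$, put
\[
\Lambda=9+4\log(M/m),\qquad \clip(y)=m+(y-m)_+-(y-M)_+ .
\]
The map $\clip$ is the projection onto $[m,M]$ and is itself a ReLU layer. For a fixed pair $(d,s)$, define
\[
W=(\rvt,X(\rvt)),\quad I=\mathbf 1(X(\rvt)^d\ne s),\quad Y=I\,\frac{\mathbf 1(X(1)^d=s)}{1-\rvt},\quad a(t,x)=\mathbf 1(x^d\ne s)\,u^{0,d}_t(s,x).
\]
Then $Y$ and $a$ take values in $[0,M]$, and $\E[Y|W]=a(W)$. The excess risk of a function $f$ is
\[
\cR_{d,s}(f)=\E\big[I\,D_F(a(W)\|f(W))\big].
\]
Since \eqref{eq:erm} is a sum over $(d,s)$ and is minimized over a product of classes, each $\hat f^{d,s}$ minimizes its own summand.

\subsection{Bound for KL Divergence}

The following inequality is known. We include a direct proof from \eqref{eq:forward} and \eqref{eq:backward}.

\begin{theorem}[Bound for KL Divergence]\label{thm:kl}
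Let $q_t$ be the marginal of the CTMC started from $p_0$ with rate $u=(f^{d,s})_{d,s}$, where each $f^{d,s}$ is positive and continuous in $t$. Then
\[
\KL(p_{1-\tau}\|q_{1-\tau})\le\sum_{d,s}\cR_{d,s}(f^{d,s}).
\]
\end{theorem}

\subsection{Error Analysis without Smoothness or Boundedness Conditions}\label{sec:analysis}

\noindent{\bf Stochastic Error Bound.}
In the next theorem only the candidate rates are bounded from below, and that bound enters through a logarithm.

\begin{theorem}[Stochastic Error]\label{thm:stoch}
Let the functions in $\cG_n'$ take values in $[m,M]$. Suppose that $\cG_n'$ is covered by $\cN$ sup-norm balls of radius $m/n$ with centers in $\cG_n'$. Then, for every $(d,s)$,
\[
\E\,\cR_{d,s}(\hat f^{d,s})\le\underbrace{\frac{4\Lambda M(1+\log\cN)}{n}}_{\text{Stochastic Error}}+2\Lambda\underbrace{\inf_{f\in\cG_n'}\cR_{d,s}(f)}_{\text{Approximation Error}}.
\]
\end{theorem}

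\noindent{\bf Approximation Error Bound.}
From now on $m=1/n$, and $\cG_n'$ is the class of all functions $\clip\circ g$, where $g$ is a fully connected scalar ReLU network with input $(t,x)\in\mathbb R^{\D+1}$ that has
\begin{itemize}
\item one hidden layer of width $S^\D$, followed by $C_0\D\lceil\log n\rceil$ hidden layers of width $C_0\D$;
\item arbitrary weights and biases in $[-n^{C_0},n^{C_0}]$.
\end{itemize}
Here $C_0$ is a sufficiently large absolute integer. The class does not depend on $p_1$, and \eqref{eq:erm} has a minimizer by compactness.

\begin{theorem}[Approximation Error and Entropy]\label{thm:approx}
If $n\tau\ge S^\D$, then for every $(d,s)$,
\[
\inf_{f\in\cG_n'}\cR_{d,s}(f)\le\frac{5S^\D}{n\tau},
\]
and Theorem~\ref{thm:stoch} applies with $\log\cN\le C\D^2S^\D\log^3n$.
\end{theorem}

\noindent{\bf Early Stopping Error Bound.}
Each coordinate of $X(1-\tau)$ differs from that of $X(1)$ with probability at most $\tau$. Hence
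\begin{equation}\label{eq:stop}
\TV(p_1,p_{1-\tau})\le\mathbb P(X(1-\tau)\ne X(1))\le\tau\D.
\end{equation}

\noindent{\bf Overall Distribution Error.}
The three errors add up to the following bound.

\begin{theorem}[Distribution Error]\label{thm:main}
For every $p_1$, every product source $p_0$, every $n\ge2$ and every $\tau\in(0,1/2)$,
\begin{equation}\label{eq:main}
\E\,\TV(p_1,\hat p_{1-\tau})\le C\log^2n\,\sqrt{\frac{\D^3S^{\D+1}}{n\tau}}+\tau\D.
\end{equation}
If $n\tau\ge S^\D$, then also $\E\,\KL(p_{1-\tau}\|\hat p_{1-\tau})\le C\D^3S^{\D+1}\log^4n/(n\tau)$.
\end{theorem}

\subsection{Recovering the Slow and Fast Rates}\label{sec:rates}

For $\beta>0$, write $\gamma=\beta/(2\beta+\D+1)$. \citet{wan} assume that each function $a$ extends to a $\beta$-H\"older function on $[0,1-\tau]\times[0,S]^\D$ with norm of order at most $\tau^{-1}$. Their Theorem~5 states that there are ReLU classes $\cG_n'$ for which, for sufficiently large $n\tau^2$ and up to a logarithmic factor,
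\begin{equation}\label{eq:slow}
\E\,\TV(p_1,\hat p_{1-\tau})\le CS^{\beta+1}\D^{\lfloor\beta\rfloor+1}\tau^{-1/2}(n\tau^2)^{-\gamma/2}+C\tau\D.
\end{equation}
Their Theorem~7 assumes in addition a positive lower bound on the oracle rate between states at Hamming distance one. Its conclusion, in the same sense, is
\begin{equation}\label{eq:fast}
\E\,\TV(p_1,\hat p_{1-\tau})\le CS^{\beta+1}\D^{\lfloor\beta\rfloor+3/2}\tau^{-1}(n\tau^2)^{-\gamma}+C\tau\D.
\end{equation}
The prefactor in \eqref{eq:main} is exponential in $\D$, while these are polynomial. Nothing is lost, however, because \eqref{eq:slow} and \eqref{eq:fast} are informative only when $n$ is much larger than $S^{\D+1}$.

\begin{corollary}[Distribution Error: Slow and Fast Rates]\label{cor:rates}
For each $\beta>0$ there is $n_0(\beta)$, depending on $\beta$ alone, such that in the setting of Theorem~\ref{thm:main} and for all $n\ge n_0(\beta)$,
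\[
\E\,\TV(p_1,\hat p_{1-\tau})\le\min\{\rho,\sqrt\rho\}+\tau\D,\qquad\text{where }\rho=S^{\beta+1}\tau^{-1}(n\tau^2)^{-\gamma}.
\]
In particular, once $n\tau^2\ge n_0(\beta)$, both \eqref{eq:slow} and \eqref{eq:fast} hold with $C=1$, with no logarithmic factor and with no assumption on the oracle rate.
\end{corollary}

\begin{remark}[Discussion on the Error Bounds]
For fixed $S$, $\D$ and $\tau$, the KL error in Theorem~\ref{thm:main} is of order at most $n^{-1}\log^4n$. The nonparametric rate $n^{-2\gamma}$ is therefore not optimal in this problem. For fixed $S$ and $\D$, the choice $\tau=n^{-1/3}$ gives total variation error of order at most $n^{-1/3}\log^2n$, whereas optimizing \eqref{eq:fast} gives $n^{-\beta/(6\beta+2\D+2)}$.

Networks of size exponential in $\D$ occur in both proofs. With $C=1$, the first term of \eqref{eq:slow} or \eqref{eq:fast} is below one only if $n\tau^2>S^{2\beta+\D+1}$. The depth chosen by \citet{wan} is of order at least $(n\tau^2)^{(\D+1)/(2(2\beta+\D+1))}$, which then exceeds $S^{(\D+1)/2}$.
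\end{remark}

\begin{remark}[Relation to the Original Proof]
Table~\ref{tab:compare} lists what replaces each step. Theorems 5 and 7 of \citet{wan} leave the choice of ReLU class free, and our architecture differs from the one in their proof. The bound on the weights serves only to make the covering argument elementary. Appendix~\ref{app:weights} shows that Corollary~\ref{cor:rates} also holds without it.
\end{remark}

\begin{table}[t]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.16\linewidth}p{0.42\linewidth}p{0.32\linewidth}}
\toprule
Step & \citet{wan} & This paper\\
\midrule
KL bound & Random measures, It\^o's formula and a Girsanov theorem & One differentiation\\[2pt]
Stochastic error & Two arguments. The fast one adapts Theorem 11.4 of \citet{gyorfi} and symmetrizes twice & One exponential moment\\[2pt]
Approximation & H\"older approximation theorem of \citet{jiao} & Horner's rule and one division\\[2pt]
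Entropy & Theorems of \citet{anthony} and \citet{bartlett} & Rounding the weights\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

\noindent{\bf Error Analysis of Discrete Flow Models.}
Besides \citet{wan}, \citet{su} bound the estimation error of Transformers under a H\"older condition, and \citet{pham} analyze sampling under an assumption on the accuracy of the learned rate. The closest later work is \citet{li}. They already use the finiteness of the state space to treat a network as a lookup table, and they obtain total variation error of order $n^{-1/2}\log^{11/2}n$. Their estimator minimizes a separate cross-entropy at every time $t$. Their proof assumes that $p_1$ is bounded away from zero and invokes the oracle inequality of \citet{bos}. It therefore does not cover the estimator \eqref{eq:erm}, which is fitted across all times from one noisy state per observation.

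\medskip
\noindent{\bf Error Analysis of Discrete Diffusion.}
KL rates of order $S^\D/n$ were obtained by \citet{wakasugi} for ReLU networks with scores bounded above and below. \citet{cho} obtained such rates for an estimator based on counts, with a nearly matching lower bound. \citet{kumar} write the score of uniform diffusion as a ratio of polynomials in the noise level and build one network for all times from it. This is the diffusion counterpart of the structure behind Theorem~\ref{thm:approx}. They assume bounded ratios of neighboring probabilities and reach a fast rate by peeling.

Theorem~\ref{thm:kl} is a form of Theorem~1 of \citet{wan}. \citet{liang} proved such a bound without Girsanov's theorem, and \citet{kan} analyze discrete diffusion through adjoint equations. The coupling in \eqref{eq:stop} is the one used by \citet{chen} and \citet{wan}.

\medskip
\noindent{\bf Likelihood Methods and Network Approximation.}
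Bounding Hellinger risk through the expected square root of a likelihood ratio is classical \citep{barron,zhang}. So is the logarithmic comparison between the KL and Hellinger divergences \citep{birge}. \citet{yara} use Hellinger loss to handle small class probabilities in deep logistic regression. Our proof of Theorem~\ref{thm:stoch} checks that the classical calculation applies to \eqref{eq:erm} using only $0\le Y\le M$ and $\E[Y|W]=a(W)$.

That ReLU networks approximate rational functions efficiently is due to \citet{telgarsky}. Lemma~\ref{lem:gate} is the squaring construction of \citet{yarotsky} with its scale made an input, so that one network performs both multiplication and division. Covering a network class by rounding its weights is standard; see, for example, \citet{schmidt}.

\section{Conclusion and Future Works}

Both distribution error bounds of \citet{wan} follow from one parametric bound, valid for every data distribution. Its proof uses two features of the model: the regression target lies in $[0,1/\tau]$, and the marginals and fluxes are polynomials in time. It would be interesting to reduce the dependence on $\tau$ for the estimator \eqref{eq:erm}, so as to reach the rate that \citet{li} obtain for theirs.

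\medskip
\noindent{\bf Limitations.}
Like the theorems it reproves, our result concerns the linear schedule, exact empirical risk minimization and exact sampling. It is informative only when the sample size exceeds the number of states. We do not claim that its dependence on $\tau$, $S$ or $\D$ is sharp.

\begin{thebibliography}{99}\small

\bibitem[Anthony and Bartlett(2009)]{anthony}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 2009.

\bibitem[Barron and Cover(1991)]{barron}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem[Bartlett et~al.(2019)]{bartlett}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.

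\bibitem[Birg\'e and Massart(1998)]{birge}
L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4(3):329--375, 1998.

\bibitem[Bos and Schmidt-Hieber(2022)]{bos}
T.~Bos and J.~Schmidt-Hieber. Convergence rates of deep ReLU networks for multiclass classification. \emph{Electronic Journal of Statistics}, 16(1), 2022.

\bibitem[Campbell et~al.(2024)]{campbell}
A.~Campbell, J.~Yim, R.~Barzilay, T.~Rainforth, and T.~Jaakkola. Generative flows on discrete state-spaces: Enabling multimodal flows with applications to protein co-design. In \emph{ICML}, 2024.

\bibitem[Chen and Ying(2024)]{chen}
H.~Chen and L.~Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv:2402.08095, 2024.

\bibitem[Cho and Wu(2026)]{cho}
C.~Cho and Y.~Wu. Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635, 2026.

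\bibitem[Gat et~al.(2024)]{gat}
I.~Gat, T.~Remez, N.~Shaul, F.~Kreuk, R.~T.~Q. Chen, G.~Synnaeve, Y.~Adi, and Y.~Lipman. Discrete flow matching. In \emph{NeurIPS}, 2024.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Holderrieth et~al.(2025)]{holderrieth}
P.~Holderrieth, M.~Havasi, J.~Yim, N.~Shaul, I.~Gat, T.~Jaakkola, B.~Karrer, R.~T.~Q. Chen, and Y.~Lipman. Generator matching: Generative modeling with arbitrary Markov processes. In \emph{ICLR}, 2025.

\bibitem[Jiao et~al.(2023)]{jiao}
Y.~Jiao, G.~Shen, Y.~Lin, and J.~Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. \emph{The Annals of Statistics}, 51(2):691--716, 2023.

\bibitem[Kan et~al.(2026)]{kan}
K.~Kan, X.~Li, B.~J. Zhang, T.~Sahai, S.~Osher, and M.~A. Katsoulakis. Vocabulary-size-independent convergence of discrete diffusion models: adjoint equations induce the right space. arXiv:2605.17232, 2026.

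\bibitem[Kumar and Deb(2026)]{kumar}
S.~Kumar and N.~Deb. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.

\bibitem[Li et~al.(2026)]{li}
Y.~Li, R.~Qiu, and Z.~Yu. On the statistical convergence of discrete diffusion models. arXiv:2612.01701, 2026.

\bibitem[Liang et~al.(2025)]{liang}
Y.~Liang, Y.~Liang, L.~Lai, and N.~Shroff. Discrete diffusion models: Novel analysis and new sampler guarantees. In \emph{NeurIPS}, 2025. arXiv:2509.16756.

\bibitem[Pham et~al.(2026)]{pham}
L.-T.-N. Pham, G.~Conforti, Z.~Ren, and A.~Durmus. Convergence guarantees of discrete flow matching. arXiv:2605.08882, 2026.

\bibitem[Schmidt-Hieber(2020)]{schmidt}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{The Annals of Statistics}, 48(4):1875--1897, 2020.

\bibitem[Su et~al.(2025)]{su}
M.~Su, M.~Lu, J.~Y.-C. Hu, S.~Wu, Z.~Song, A.~Reneau, and H.~Liu. A theoretical analysis of discrete flow matching generative models. arXiv:2509.22623, 2025.

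\bibitem[Telgarsky(2017)]{telgarsky}
M.~Telgarsky. Neural networks and rational functions. In \emph{ICML}, 2017. arXiv:1706.03301.

\bibitem[Wakasugi and Suzuki(2025)]{wakasugi}
S.~Wakasugi and T.~Suzuki. State size independent statistical error bound for discrete diffusion models. In \emph{NeurIPS}, 2025.

\bibitem[Wan et~al.(2026)]{wan}
Z.~Wan, Y.~Ouyang, Q.~Yao, L.~Xie, F.~Fang, H.~Zha, and G.~Cheng. Error analysis of discrete flow with generator matching. In \emph{ICML}, 2026. arXiv:2509.21906.

\bibitem[Yara and Terada(2024)]{yara}
A.~Yara and Y.~Terada. Nonparametric logistic regression with deep learning. arXiv:2401.12482, 2024.

\bibitem[Yarotsky(2017)]{yarotsky}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem[Zhang(2006)]{zhang}
T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{The Annals of Statistics}, 34(5):2180--2210, 2006.

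\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:lemmas} contains two elementary lemmas. Appendix~\ref{app:main} proves Theorems \ref{thm:kl}--\ref{thm:main}, and Appendix~\ref{app:rates} proves Corollary~\ref{cor:rates}. Appendix~\ref{app:weights} is a supplement on which none of these proofs depends.

\section{Some Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Bregman Divergence]\label{lem:breg}
For $a\in[0,M]$, $b\in[m,M]$ and $y\in\mathbb R$,
\[
\text{(i)}\ \ D_F(a\|b)\le\Lambda(\sqrt a-\sqrt b)^2,\qquad\qquad
\text{(ii)}\ \ D_F(a\|\clip(y))\le m+\frac Mm|a-y|.
\]
\end{lemma}

\begin{proof}
The inequality $\log r\le r-1$ gives $D_F(a\|b)\le(a-b)^2/b$.

(i) If $a\le4b$, then $(a-b)^2/b\le9(\sqrt a-\sqrt b)^2$. If $a>4b$, then $D_F(a\|b)\le a\log(M/m)$ and $a\le4(\sqrt a-\sqrt b)^2$.

(ii) Let $b=\clip(y)$. If $a<b=m$, then $(a-b)^2/b\le m$. Otherwise $|a-b|\le|a-y|$, and $|a-b|/b\le M/m$.
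\end{proof}

\begin{lemma}[Multiplication and Division]\label{lem:gate}
For $R\ge2$ there is a ReLU network $\Phi$ of width $O(1)$ and depth $O(\log R)$, with weights bounded by $R^C$, such that
\[
|\Phi(a,b,c)-ab/c|\le1/R\qquad\text{whenever }|a|,|b|\le R\text{ and }1/R\le c\le R.
\]
\end{lemma}

\begin{proof}
Given $w>0$ and $|y_0|\le w$, define $y_{j+1}=2|y_j|-w$. Then $|y_j|\le w$ for all $j$, and expanding the square gives
\[
\frac{y_j^2}{w}=|y_j|-\frac w4+\frac14\cdot\frac{y_{j+1}^2}{w}.
\]
Hence $Q(y_0,w)=\sum_{j<k}4^{-j}(|y_j|-w/4)$ satisfies $0\le y_0^2/w-Q(y_0,w)\le4^{-k}w$. Since $|y|=y_++(-y)_+$ and $y=y_+-(-y)_+$, a network of depth $k$ and constant width computes $Q$ by carrying $y_j$, $w$ and the partial sum.

Take $w=2R^2c$, so that $|a\pm b|\le w\le2R^3$, and set
\[
\Phi(a,b,c)=\tfrac12R^2\,[Q(a+b,w)-Q(a-b,w)].
\]
Replacing $Q(y,w)$ by $y^2/w$ here gives exactly $ab/c$. The error is thus at most $4^{-k}R^5$, and $k=\lceil3\log_2R\rceil$ suffices.
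\end{proof}

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:kl}}

\begin{proof}
Let $T=1-\tau$ and fix $\phi:\cS^\D\to\mathbb R$. Let $\psi_t(x)>0$ be the expectation of $e^\phi$ at time $T$ for the chain with rate $u$, given state $x$ at time $t$. Write $r=\psi_t(z)/\psi_t(x)$. By \eqref{eq:forward} for $(p_t,u^0)$ and \eqref{eq:backward} for $(\psi_t,u)$,
\[
\frac{\mathrm d}{\mathrm dt}\sum_xp_t(x)\log\psi_t(x)=\sum_xp_t(x)\sum_{z}\big[u_t^0(z,x)\log r-u_t(z,x)(r-1)\big],
\]
where $z$ runs over the states that differ from $x$ in one coordinate. The supremum of the bracket over $r>0$ is $D_F(u^0_t(z,x)\|u_t(z,x))$. Integrating over $[0,T]$ gives
\[
\sum_xp_T(x)\phi(x)-\sum_xp_0(x)\log\psi_0(x)\le T\sum_{d,s}\cR_{d,s}(f^{d,s}).
\]
By Jensen's inequality, $\sum p_0\log\psi_0\le\log\sum p_0\psi_0=\log\sum q_Te^\phi$. The claim follows from the variational formula $\KL(p\|q)=\sup_\phi\{\sum p\phi-\log\sum qe^\phi\}$.
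\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}

\begin{proof}
Drop the indices $(d,s)$, and write $a,f$ for $a(W),f(W)$. Define
\[
J_f=I\,[Y\log(a/f)-a+f],\qquad h_f=I\,\frac{(\sqrt a-\sqrt f)^2}{2M}\in[0,\tfrac12].
\]
On $\{a=0\}$ we have $Y=0$ almost surely, and the logarithmic term is read as zero. Then $\E J_f=\cR(f)$, and Lemma~\ref{lem:breg}(i) gives $\cR(f)\le2\Lambda M\,\E h_f$. The estimator $\hat f$ minimizes $\bar J_f=n^{-1}\sum_iJ_f(Z_i)$, because this differs from its summand in \eqref{eq:erm} by a term free of $f$.

\medskip
\noindent\underline{\bf Step 1. An exponential moment.}
Suppose that $I=1$ and $a>0$. Apply the inequality $r^\theta\le1+\theta(r-1)$, valid for $\theta\in[0,1]$, with $r=\sqrt{f/a}$ and $\theta=Y/M$. Since $\E[Y|W]=a$ and $1+y\le e^y$,
\begin{equation}\label{eq:moment}
\E\big[e^{-J_f/(2M)}\,\big|\,W\big]\le\Big(1+\frac{\sqrt{af}-a}{M}\Big)e^{(a-f)/(2M)}\le e^{-h_f}.
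\end{equation}
If $I=0$ or $a=0$, the two ends of \eqref{eq:moment} are equal. Using $e^{-h}\le1-h/2$ on $[0,1]$, we obtain
\[
\E e^{-J_f/(2M)}\le1-\tfrac12\E h_f\le e^{-\cR(f)/(4\Lambda M)}.
\]
By independence, $V(f)=\cR(f)-2\Lambda\bar J_f$ therefore satisfies $\E e^{nV(f)/(4\Lambda M)}\le1$ for every fixed $f$.

\medskip
\noindent\underline{\bf Step 2. Passing to the minimizer.}
Let $f_1,\dots,f_\cN$ be the centers of the cover. By Jensen's inequality,
\[
\E\max_jV(f_j)\le\frac{4\Lambda M}{n}\log\sum_j\E e^{nV(f_j)/(4\Lambda M)}\le\frac{4\Lambda M\log\cN}{n}.
\]
The derivative of $J_f$ in the value $f$ is $I(1-Y/f)$, which is at most $M/m$ in absolute value. Moving $f$ to its center thus changes $V(f)$ by at most $(1+2\Lambda)M/n\le4\Lambda M/n$. Hence $\E V(\hat f)\le4\Lambda M(1+\log\cN)/n$. Finally, $\cR(\hat f)=V(\hat f)+2\Lambda\bar J_{\hat f}$, and $\E\bar J_{\hat f}\le\E\bar J_f=\cR(f)$ for every $f\in\cG_n'$.
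\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
The hypothesis gives $2<M\le n$ and $\D\le2^\D\le S^\D\le n$. Put $\epsilon=n^{-3}$, and take $\Phi$ from Lemma~\ref{lem:gate} with $R=n^4$.

Let $B(t,x)=p_t(x)$ and $A=aB$. By \eqref{eq:path} and \eqref{eq:flux}, for each $x$ both are polynomials in $t$ of degree at most $\D$ with values in $[0,1]$. The coefficients of each factor $p^e_{t|1}$ have absolute sum at most $2$. So the coefficients of $A$, and those of $B$, have absolute sum at most $2^\D$.

\medskip
\noindent\underline{\bf Step 1. Constructing the network.}
The affine map $\iota(x)=\sum_e(x^e-1)S^{e-1}$ numbers the states $0,\dots,S^\D-1$. Let the first hidden layer consist of $t=t_+$ and the units $(\iota(x)-j)_+$ for $0\le j\le S^\D-2$. By piecewise linear interpolation, every function $c(x)$ is an affine combination of these units with weights at most $4\max|c|$ in absolute value. This provides all the coefficients of $A$ and $B$ exactly.

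Evaluate either polynomial $\sum_jc_jt^j$ by Horner's rule:
\[
y_\D=c_\D,\qquad y_j=c_j+\Phi(t,y_{j+1},1)\quad(j=\D-1,\dots,0).
\]
Since $0\le t\le1$, each step adds at most $1/R$ to the error. By induction, all errors are at most $\D/R\le\epsilon$ and $|y_j|\le2^\D+1\le R$, so Lemma~\ref{lem:gate} applies at every step. After adding $2\epsilon$ to the result for $B$, we have outputs $\tilde A$ and $\tilde B$ with
\[
|\tilde A-A|\le\epsilon,\qquad B+\epsilon\le\tilde B\le B+3\epsilon.
\]
Set $g=\Phi(\tilde A,1,\tilde B)$. As $1/R\le\tilde B\le R$, we have $|g-\tilde A/\tilde B|\le\epsilon$.

After its first layer, $g$ uses $2\D+1$ copies of $\Phi$ and carries $O(\D)$ numbers. Merging adjacent affine maps leaves all weights bounded by $n^C$. Padding with zero weights and identity layers shows that $\clip\circ g\in\cG_n'$ if $C_0$ is large enough.

\medskip
\noindent\underline{\bf Step 2. Bounding the risk.}
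A small denominator is harmless, because $B$ is also the probability of the state. Using $B\le\min(1,\tilde B)$ and $A=aB$, we get
\[
B\,|g-a|\le\epsilon+|\tilde A-a\tilde B|\le\epsilon+|\tilde A-A|+a|\tilde B-B|\le4M\epsilon.
\]
Summing over $x$ and averaging over $t$ gives $\E|g(W)-a(W)|\le4M\epsilon S^\D$. By Lemma~\ref{lem:breg}(ii) and $M\le n$,
\[
\cR_{d,s}(\clip\circ g)\le\frac1n+Mn\cdot4M\epsilon S^\D\le\frac{5MS^\D}{n}.
\]

\medskip
\noindent\underline{\bf Step 3. Rounding the weights.}
The architecture has $L=O(\D\log n)$ affine layers and
\[
P=O(\D S^\D+\D^3\log n)=O(\D S^\D\log n)
\]
parameters. Let $K=n^C$ bound the inputs, the parameters, and every layer width plus one. Each layer is $K^2$-Lipschitz in the sup norm, and the input of layer $\ell$ is bounded by $K^{2\ell-1}$. Changing the parameters of layer $\ell$ by at most $\eta$ changes its output by at most $\eta K^{2\ell}$, and the final output by at most $\eta K^{2L}$. Clipping does not increase this change. A parameter grid of mesh $\eta=(n^2LK^{2L})^{-1}$ therefore gives a cover of radius $n^{-2}=m/n$, with
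\[
\log\cN\le P\log(3K/\eta)\le CPL\log n\le C\D^2S^\D\log^3n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $n\tau<S^\D$, then \eqref{eq:main} holds because total variation is at most one. Otherwise $\Lambda\le9+8\log n$, and Theorems \ref{thm:kl}--\ref{thm:approx} give
\[
\E\,\KL(p_{1-\tau}\|\hat p_{1-\tau})\le\D S\cdot C\log n\cdot\frac{\D^2S^\D\log^3n}{n\tau}.
\]
By the inequalities of Pinsker and Jensen, $\E\,\TV(p_{1-\tau},\hat p_{1-\tau})$ is at most the square root of this bound. Adding \eqref{eq:stop} proves \eqref{eq:main}.
\end{proof}

\section{Proof of Results in Section~\ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
There is nothing to prove if $\rho\ge1$. If $\rho<1$, then $S^{\beta+1}\le n^\gamma$. Since $\gamma(\D+1)=\beta(1-2\gamma)$ and $1-2\gamma\ge1/(\beta+1)$,
\[
S^{\D+1}\le n^{(1-2\gamma)\beta/(\beta+1)}\le n^{1-2\gamma-1/(\beta+1)^2}.
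\]
In particular $\D\le\log_2n$. The first term of \eqref{eq:main} is therefore at most
\[
\Big[C(\log n)^{7/2}\,n^{-1/(2(\beta+1)^2)}\Big]\,\tau^{-1/2}n^{-\gamma}.
\]
The bracket depends only on $n$ and $\beta$, and is at most one for $n\ge n_0(\beta)$. The remaining factor is at most $\rho=\min\{\rho,\sqrt\rho\}$.

For the last claim, note that $n\ge n\tau^2$, and that $\sqrt\rho$ and $\rho$ are at most the first terms of \eqref{eq:slow} and \eqref{eq:fast}, respectively, with $C=1$.
\end{proof}

\section{Discussion on the Weight Bound}\label{app:weights}

\citet{wan} measure a class by covering it on finitely many points, which allows unbounded weights. Inequality \eqref{eq:moment} handles this setting too. As in their paper, we take a measurable minimizer as given.

\begin{proposition}[Uniform Covering Numbers]\label{prop:emp}
Theorem~\ref{thm:stoch} remains true if one assumes only that, on any $2n$ points, $\cG_n'$ has a sup-norm cover of radius $m/n$ by $\cN$ of its members.
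\end{proposition}

\begin{proof}
Let $W_1',\dots,W_n'$ be independent copies of $W$, independent of the data, and put
\[
U(f)=\frac1n\sum_{i=1}^n\Big[\frac{h_f(W_i')}{2}-\frac{J_f(Z_i)}{2M}\Big].
\]
Condition on the unordered pairs $\{W_i,W_i'\}$ and fix a cover on these $2n$ points. The summands remain independent, and both orders of each pair are equally likely. Let $h,h'\in[0,\frac12]$ be the values of $h_f$ on the $i$-th pair. By \eqref{eq:moment}, the exponential of the $i$-th summand has conditional mean at most
\[
\tfrac12\big(e^{h'/2-h}+e^{h/2-h'}\big)=e^{-(h+h')/4}\cosh\big(\tfrac34(h-h')\big)\le1,
\]
where we used $\cosh y\le e^{y^2/2}$ and $(h-h')^2\le(h+h')/2$. Both $h_f$ and $J_f/(2M)$ are $1/(2m)$-Lipschitz in the value $f$, so moving $f$ to its center changes $U(f)$ by at most $1/n$. As in Step~2 of the proof of Theorem~\ref{thm:stoch}, $\E U(\hat f)\le(1+\log\cN)/n$. Since $\hat f$ is independent of the $W_i'$,
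\[
\E U(\hat f)\ge\frac{\E\cR(\hat f)}{4\Lambda M}-\frac{\inf_f\cR(f)}{2M},
\]
and the claim follows.
\end{proof}

Now remove the bound on the weights from $\cG_n'$. ReLU networks with $P$ parameters and $L$ layers have pseudo-dimension $v\le CPL\log P$ \citep[Theorem~7]{bartlett}. For $0<\eta\le M$, a class with values in $[0,M]$ and pseudo-dimension $v$ has, on any $k$ points, a sup-norm $\eta$-cover of size at most $(ekM/\eta)^v$ \citep[Theorem~12.2]{anthony}. Taking $\eta=m/(2n)$ allows the centers to be moved into the class. For $n\tau\ge S^\D$, Proposition~\ref{prop:emp} then applies with $\log\cN\le C\D^2S^\D\log^4n$. Enlarging the class does not increase the approximation error. Hence \eqref{eq:main} holds with $\log^{5/2}n$ in place of $\log^2n$, and Corollary~\ref{cor:rates} holds as stated.

\end{document}
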